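# ON THE COST OF IGNORING NONDIFFERENTIABILITIES IN PLAYER CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harms, Kanzow and Stein proved that the regularized Nikaido-Isoda gap function $V$ of a player convex game is differentiable at its local minimizers, up to exceptional points, and proposed to minimize it as if it were smooth. We study the limits of this approach. Our games have convex constraints, and $V$ is semiconcave and satisfies a Polyak-Łojasiewicz inequality, with polynomially bounded constants. In particular, every stationary point is an equilibrium. We construct such games, with non-shared constraints, in which $V$ is real analytic except at one nonstationary point, yet computing an approximate equilibrium is NP-hard. Under a uniform linear independence condition on the constraints we obtain a sharp threshold. Polynomially many evaluations of $V$ suffice if $V$ is Hölder continuous with a fixed exponent above $1/2$, whereas the exponent $1/2$ is NP-hard for two players. Without that condition, NP-hardness persists for linear two-player games.

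**Key Words:** Generalized Nash equilibrium problem, Nikaido-Isoda function, Polyak-Łojasiewicz inequality, constraint qualification, NP-hardness.

**AMS subject classifications:** 91A10, 90C31, 90C60.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), a vector $x=(x^1,\ldots,x^N)\in\mathbb R^n$ is split among $N$ players, and player $\nu$ solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu(x^{-\nu}):=\{y\mid g^\nu(y,x^{-\nu})\le 0\}.$$

An equilibrium solves all these problems at once. The game is *player convex* if $\theta_\nu$ and the components of $g^\nu$ are convex in $x^\nu$, which we always assume.

Building on the Nikaido-Isoda function [12], Dreves, Kanzow and Stein [2] described the equilibria as the zeros of a nonnegative, possibly nonsmooth function $V$ on the set $W$ of feasible strategy vectors. Harms, Kanzow and Stein [6] proved that, outside two exceptional sets, $V$ is differentiable at its local minimizers on $W$. They concluded that the minimization of $V$ may be treated as a smooth problem. This analysis was extended to quasi-variational inequalities in [7], refined for linear games in [13], and complemented by other algorithmic approaches in [3, 5].

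We ask what differentiability at minimizers is worth computationally. To exclude the unrelated difficulty of spurious minimizers, we require a Polyak-Łojasiewicz (PL) inequality with a polynomially bounded constant. If $V$ has a Lipschitz gradient, with a polynomial constant as well, the projected gradient method then needs polynomially many steps.

For convex constraints, semiconcave $V$ and polynomially bounded constants, we prove the following.

- Computing an approximate equilibrium is NP-hard even if $V$ is real analytic at all points of $W$ but one, and this point is not stationary (Theorem 3.4).
- It is NP-hard for linear two-player games in which the players' Slater conditions hold everywhere (Theorem 4.2).
- It is NP-hard for two-player games with one nonlinear constraint, if the linear independence constraint qualification (LICQ) holds uniformly on $W$ and $V$ is Hölder continuous with exponent $1/2$ (Theorem 4.5).
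- Under uniform LICQ, polynomially many evaluations of $V$ suffice for every fixed Hölder exponent above $1/2$, and also for linear constraints (Theorem 5.3).

All hard games satisfy the assumptions of the main theorem of [6], and its conclusion holds in them without exceptions. Thus no improvement of that conclusion can yield a polynomial guarantee, unless P = NP. The hard games have non-shared constraints, so they are not jointly convex. The critical exponent $1/2$ is that of the infinite slope observed in [6, Example 3.2].

Testing local optimality is known to be hard for quadratic programs [11] and for piecewise affine functions [14]. Ahmadi and Zhang [1] showed that finding a local minimizer of a quadratic program is hard, and we borrow their device of truncating a homogeneous problem. In their instances the origin is always a KKT point, which the PL inequality forbids here. The closest result we know is due to Kornowski, Padmanabhan and Shamir [10]. It is an exponential oracle bound for Lipschitz functions whose nearly stationary points are all global minimizers. Those functions are accessed through an oracle and are not semiconcave, while ours are concave gap functions of explicitly given games.

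Section 2 fixes the setting and recalls the smooth case. Section 3 constructs the games with one nondifferentiability point, and Section 4 the two-player games. Section 5 gives the matching algorithm, and Section 6 contains final remarks.

## 2 The Reformulation and Its Conditioning

For $\alpha>0$ let $W:=\{x\mid g^\nu(x)\le0,\ \nu=1,\ldots,N\}$ and

$$V(x):=\sum_{\nu=1}^N\ \max_{y\in X_\nu(x^{-\nu})}\Big[\theta_\nu(x)-\theta_\nu(y,x^{-\nu})-\frac\alpha2\|y-x^\nu\|^2\Big].\tag{1}$$

We call the maximizers *best responses*. The function $V$ is nonnegative on $W$, and its zeros in $W$ are the equilibria [2]. Scaling $\alpha$ and all costs by a common factor only scales $V$, so we take $\alpha=1$. We list the constraints of all players as $g_1,\ldots,g_m$. Norms are Euclidean unless indicated, and $O(\cdot)$ hides absolute constants.

As in [6], $D_1$ is the set of $x\in W$ at which some $X_\nu(x^{-\nu})$ has no Slater point. The set $D_2\supset D_1$ consists of the $x\in W$ at which some best response fails to have a unique KKT multiplier. *Joint LICQ* means that, for each $\nu$, LICQ holds throughout $\{x\mid g^\nu(x)\le0\}$.

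Theorem 4.10 of [6] assumes $C^1$ data, joint LICQ and the Abadie constraint qualification on $W$. It states that $V$ is Gâteaux differentiable at each local minimizer outside $D_1\cup D_3$, where $D_3$ is a certain subset of $D_2$. For convex constraints, the Abadie condition follows from a Slater point of $W$.

We measure stationarity by the slope

$$s(x):=\limsup_{W\ni z\to x,\ z\ne x}\frac{\max\{V(x)-V(z),0\}}{\|x-z\|},$$

with $s(x)=0$ if $W=\{x\}$. A point with $s(x)=0$ is called *stationary*. Every local minimizer is stationary.

**Assumption 2.1 (Conditioning)** *For some $\kappa\ge1$ the following hold.*

*(a) Each $g_i$ is convex on $\mathbb R^n$ and has a $\kappa$-Lipschitz gradient. The set $W$ is nonempty and compact, and $\|\nabla g_i\|\le\kappa$ on $W$.*

*(b) On $W$, the function $V$ is continuous, $V\le\kappa$, and $V-\kappa\|\cdot\|^2$ is concave.*

*(c) The PL inequality $V(x)\le\kappa\, s(x)^2$ holds for all $x\in W$.*

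Under this assumption equilibria exist, and they are exactly the stationary points.

The concavity requirement is natural for convex constraints, see [5] and [6, Remark 3.10]. For linear costs, each term of (1) maximizes a jointly concave function subject to jointly convex constraints, so $V$ itself is concave.

The next two results are standard, cf. [4, 8].

**Lemma 2.2** *Let Assumption 2.1 hold, $x\in W$ and $0<\delta\le\sqrt{V(x)}$. Then some $z\in W$ with $\|z-x\|\le\delta$ satisfies $V(z)\le V(x)-\frac\delta2\sqrt{V(x)/\kappa}$.*

**Proof.** Put $a:=\frac12\sqrt{V(x)/\kappa}$, and let $z$ minimize $V+a\|\cdot-x\|$ over the points of $W$ within distance $\delta$ of $x$. If $\|z-x\|=\delta$, the claim follows by comparison with $x$. Otherwise $s(z)\le a$, so that $V(z)\le V(x)/4\le V(x)-a\delta$. □

**Proposition 2.3** *Let Assumption 2.1 hold, and let $V$ have a $\kappa$-Lipschitz gradient on $W$. For $x\in W$, the projection $x^+$ of $x-\nabla V(x)/\kappa$ onto $W$ satisfies $V(x^+)\le(1-\frac1{16\kappa^2})V(x)$.*

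**Proof.** The descent lemma yields $V(x^+)\le V(z)+\kappa\|z-x\|^2$ for all $z\in W$. Apply Lemma 2.2 with $\delta=\sqrt{V(x)}/(4\kappa^{3/2})$. □

No constraint qualification is needed here. For the lower bounds, let $\Phi$ be a formula in conjunctive normal form with three distinct variables in each clause. We number its variables by $1,\ldots,k$ and its clauses by $k+1,\ldots,q$.

**Definition 2.4** *An* encoding *assigns to each $\Phi$, in polynomial time, a game with the following properties.*

*(E1) The costs are linear. The constraints are convex polynomials of degree at most two. All coefficients belong to a fixed finite set of rationals. Joint LICQ holds, $W$ has a Slater point, $0\in W$, and $V(0)>3$.*

*(E2) If $x\in W$ and $V(x)<V(0)$, then $x\notin D_2$ and $V$ is real analytic near $x$. Moreover, the signs of $k$ given linear forms at $x$ define a satisfying assignment of $\Phi$.*

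*(E3) If $\Phi$ is satisfiable, Assumption 2.1 holds with $\kappa=O(n^2)$.*

Suppose that, for the games of satisfiable formulas, a polynomial time algorithm returns a rational $x\in W$ with $V(x)\le3$. Running it with a time limit on the game of an arbitrary formula and checking the resulting assignment decides satisfiability. In this sense, *every encoding makes the computation of approximate equilibria NP-hard under Assumption 2.1*. The same is true for the task of merely improving on the origin.

## 3 A Single Point of Nondifferentiability

Put $K:=10^5$, $\eta:=10^{-3}$ and $h_c(\xi):=c\xi-\xi^2/2$.

Consider a scalar variable with cost coefficient $\pm c$, restricted to an interval that does not depend on the other variables of its owner. Suppose that it can move by exactly $\xi\in[0,c)$ in the favourable direction. Then its best response is that endpoint of the interval, and it contributes $h_c(\xi)$ to (1). We call $\xi$ its *gap*.

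In all our games, a point is either close to a ray that represents a satisfying assignment, or $V$ decreases towards the origin. The next lemma turns this into the PL inequality. Dots denote right derivatives at the initial point of a curve.

**Lemma 3.1** *Let $0\in W$, and let $V=h_4(r)+U$ on $W$. Assume that the functions $r,U$ and two further functions $R,\rho$ satisfy*

$$0\le r\le3,\qquad r\ge r(0)-3\rho,\qquad 0\le R=O(n),\qquad KR/2\le U\le KR,\tag{2}$$

*as well as $R(0)=\rho(0)=0$ and $\rho(x)>0$ for $x\neq0$. Then $V(x)<V(0)$ implies $R(x)<\eta\rho(x)$. Assume in addition:*

*(a) At each $x\neq0$ starts a curve in $W$ with $\|\dot x\|_\infty=O(\rho)$, $\dot r\le5\rho$ and $\dot U\le-KR/2$.*

*(b) At $x=0$, and at each $x$ with $R<\eta\rho$, starts a curve in $W$ with $\|\dot x\|_\infty=O(\sqrt{r+R})$, $\dot r\le(R-r)/2$ and $\dot U\le-KR/2$.*

*Then $V=O(n)$, and the PL inequality holds with $\kappa=O(n^2)$.*

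**Proof.** We have $1\le h_4'\le4$ on $[0,3]$. Hence $V\le K(r+R)=O(n)$. If $R\ge\eta\rho$, then $V\ge V(0)-12\rho+50\rho$, which proves the first claim.

Let $R\ge\eta\rho$ and $x\ne0$. The curve in (a) gives $\dot V\le20\rho-50\rho$ at speed $O(\sqrt n\rho)$. Thus $1=O(n)s(x)^2$, and $V(x)=O(n^2)s(x)^2$.

At all other points, the curve in (b) gives

$$\dot V\le 2R-r/2-KR/2\le-(r+R)/2$$

at speed $O(\sqrt{n(r+R)})$. Thus $r+R=O(n)s(x)^2$, and $V(x)=O(n)s(x)^2$. □

For a clause $j$, let $\ell_j(v)$ be the sum of $v_i$ over its positive literals minus the sum of $v_i$ over its negated literals. Define

$$b_j:=\tfrac35t\quad(j\le k),\qquad b_j:=\tfrac1{10}\big(8t-\ell_j(v)\big)\quad(j>k).$$

The game $G_1$ has the variables $x=(u,v,t,p)\in\mathbb R^q\times\mathbb R^q\times\mathbb R\times\mathbb R$ and the $q+3$ players

$$\begin{array}{lll}
\min_{u_j}\ -Ku_j&\text{s.t.}\ \ (u_j-v_j+b_j)^2+v_j^2\le p,&j=1,\ldots,q,\\[2pt]
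\min_{v}\ -K\sum_jv_j&\text{s.t.}\ \ v\le u,\\[2pt]
\min_{t}\ -Kt&\text{s.t.}\ \ t^2\le p,\quad u_j\le2t,\quad -v_j\le 2t&\text{for all }j,\\[2pt]
\min_{p}\ -4p&\text{s.t.}\ \ p\le2-t.
\end{array}$$

On $W$ put $\rho:=\sqrt p$, $f_j:=\sqrt{p-v_j^2}$ and $r:=2-t-p$. The constraints imply

$$-2t\le v_j\le u_j\le2t,\qquad0\le t\le\rho\le\sqrt2,\qquad t/5\le b_j\le f_j.\tag{3}$$

The gap of $p$ is $r$. The gaps of $t$, $u_j$ and $v_j$ are

$$\xi_0=\rho-t,\qquad\xi_j=f_j-(u_j-v_j+b_j),\qquad\xi_j'=u_j-v_j,$$

and they lie in $[0,2]$. Let $R$ be the sum of these $2q+1$ gaps, and let $U$ be the sum of their images under $h_K$. Then $V=h_4(r)+U$, $V(0)=6$, and (2) holds. By (3), $\rho$ vanishes only at the origin.

**Lemma 3.2** *In $G_1$ we have $D_1=D_2=\{0\}$. The function $V$ is real analytic near every point of $W\setminus\{0\}$, and it is not differentiable at $0$.*

**Proof.** Let $x\in W\setminus\{0\}$, so that $\rho>0$. If $t>0$, then $f_j\ge t/5>0$. If $t=0$, then $v=0$ and $f_j=\rho>0$. Hence $u_j$ ranges over an interval of positive length.

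Moreover, $-v_j\le\rho$ and $u_j\le v_j+f_j\le\sqrt2\rho$. Thus the linear lower bounds on $t$ are smaller than $\rho$.

Consequently each scalar variable has exactly one active constraint at its best response, with nonzero derivative in that variable. So $x\notin D_2$. The same constraints determine the best responses near $x$. The formula for $V$ therefore holds in a neighborhood of $x$ in $\mathbb R^n$, and it is analytic there.

At the origin the strategy set of $t$ is $\{0\}$, so $0\in D_1$. Finally, $V(0,0,0,p)\ge V(0)-4p+K\sqrt p/2$ for small $p>0$. □

**Lemma 3.3** *Let $x\in W$ satisfy $R<\eta\rho$. Then $|v_j|\ge0.4\rho$ for all $j$. Declaring the variable $i\le k$ true if $v_i>0$ satisfies $\Phi$.*

**Proof.** Both $\rho-t$ and $f_j-b_j$ lie in $[0,R]$. For $i\le k$ this gives $|f_i-\frac35\rho|\le R$. From $v_i^2-(\frac45\rho)^2=(\frac35\rho)^2-f_i^2$ we obtain

$$\big||v_i|-\tfrac45\rho\big|\le2R.$$

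Let clause $j$ have $l$ true literals, and put $b_j^*:=(26-4l)/25$. This is the value of $b_j$ at $t=1$ and $v_i=\pm\frac45$, with the signs of the assignment. Hence

$$|b_j-\rho b_j^*|\le0.8R+0.6R.$$

Since $b_j\le\rho$, we get $b_j^*<1.002$, which excludes $l=0$. So $b_j^*\le0.88$ and $f_j\le0.88\rho+3R\le0.9\rho$. This gives $|v_j|\ge0.4\rho$. □

**Theorem 3.4** *The map $\Phi\mapsto G_1$ is an encoding. Hence computing $x\in W$ with $V(x)\le3$ is NP-hard for games that satisfy (E1) and Assumption 2.1 with $\kappa=O(n^2)$, and in which $V$ is real analytic at all points of $W$ except for one nonstationary point.*

**Proof.** Each constraint contains a linear term in a variable that occurs nowhere else in the constraints of the same player. This gives joint LICQ. A Slater point is $u=0$, $v_j=-1/100$, $t=1/2$, $p=1$. Thus (E1) holds, and (E2) follows from Lemmas 3.1–3.3.

Parts (a) and (b) of Assumption 2.1 follow from (3), the formula for $V$ and the linearity of the costs. For (E3) it remains to construct the curves of Lemma 3.1. Along each of them the gaps $\xi_0,\xi_j,\xi_j'$ will be multiplied by $1-\lambda$, where $\lambda$ is the curve parameter. Since $h_K'\ge K/2$ on $[0,2]$, this yields $\dot U\le-KR/2$.

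For (a), multiply $u,v,t,\rho$ by $1-\lambda$. The curve is feasible, $\|\dot x\|_\infty=O(\rho)$, and $\dot r=t+2\rho^2\le5\rho$.

For (b), let $R<\eta\rho$ and put

$$\rho(\lambda):=(1-\lambda)\rho+\lambda,\qquad t(\lambda):=(1-\lambda)t+\lambda,\qquad p(\lambda):=\rho(\lambda)^2.\tag{4}$$

The function $r(\lambda)$ is concave, with $r(0)\ge0$ and $r(1)=0$, so it is nonnegative on $[0,1]$. The identity $r=(1-\rho)(2+\rho)+\xi_0$ and the bound $|1-\rho|\le1$ give

$$|1-\rho|\le\frac{r+R}2,\qquad\dot r=-r+(1-\rho)^2\le\frac{R-r}2.\tag{5}$$

Now define, successively for $j=1,\ldots,q$,

$$\begin{aligned}
f_j(\lambda)&:=b_j(v(\lambda),t(\lambda))+(1-\lambda)(\xi_j+\xi_j'),\\
v_j(\lambda)&:=\operatorname{sign}(v_j)\sqrt{\rho(\lambda)^2-f_j(\lambda)^2},\\
u_j(\lambda)&:=v_j(\lambda)+(1-\lambda)\xi_j'.
\end{aligned}$$

By Lemma 3.3 this is a smooth curve for small $\lambda\geq0$, and it scales the gaps as required. It is feasible, because the inequalities $b_j>0$ and $|u_j|,|v_j|<2t$ are strict at $\lambda=0$.

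From $v_j\dot v_j=\rho\dot\rho-f_j\dot f_j$ we get $|\dot v_j|\le2.5(|\dot\rho|+|\dot f_j|)$. The form $b_j$ involves no $v_i$ for $j\le k$, and only three $v_i$ with $i\le k$ otherwise. Therefore $\|\dot x\|_\infty=O(|1-\rho|+R)$. By (5) and $r+R\le4$, this is $O(\sqrt{r+R})$.

Finally let $x=0$, and take a satisfying assignment. Put $v_i^*:=\pm\frac45$ accordingly for $i\le k$, and $v_j^*:=\sqrt{1-(b_j^*)^2}$ for $j>k$. The curve $(\lambda v^*,\lambda v^*,\lambda,\lambda^2)$ lies in $W$ for $\lambda\in[0,1]$. Along it $U=0$, and $\dot r=-1=(R-r)/2$ at the origin. This proves (b). In particular, the origin is not stationary. □

## 4 The Role of Constraint Qualifications

In $G_1$, both LICQ for $W$ and the Slater conditions of some players fail at the origin. We now show that restoring either of them alone does not help.

Put $a_j:=t$ for $j\le k$. For a clause $j$, let $a_j$ be the sum of $v_i$ over its positive literals and of $t-v_i$ over its negated literals, minus $t/2$.

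The linear game $G_2$ has the variables $x=(u,v,t)$ and the two players

$$\begin{array}{ll}
\min_{u}\ K\sum_ju_j&\text{s.t.}\ \ u_j\ge0,\quad u_j\ge2v_j-a_j\quad\text{for all }j,\\[2pt]
\min_{v,t}\ K\sum_jv_j-4t&\text{s.t.}\ \ v\ge u,\quad t\le1.
\end{array}$$

The game $G_3$ has the variables $x=(u,v,w,t,p)$ with $w\in\mathbb R^q$ and the two players

$$\begin{array}{ll}
\min_{u,p}\ K\sum_ju_j-4p&\text{s.t.}\ \ u_j\ge0,\quad u_j\ge2v_j-a_j-w_j\quad\text{for all }j,\quad p\le2-t,\\[2pt]
\min_{v,w,t}\ K\sum_jv_j-Kt&\text{s.t.}\ \ v\ge u,\quad t^2+\|w\|^2\le p.
\end{array}$$

The variables $w_j$ remove the linear dependencies among the constraints of $G_2$. The quadratic constraint makes it expensive to use them.

**Lemma 4.1** *The maps $\Phi\mapsto G_2$ and $\Phi\mapsto G_3$ are encodings.*

**Proof.** We treat both games together. In $G_2$ put $w:=0$, $\rho:=t$ and $r:=1-t$. In $G_3$ put $\rho:=\sqrt p$ and $r:=2-t-p$. Let $A_j:=a_j+w_j$. On $W$ we have

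$$0\le u_j\le v_j\le A_j\le8\rho,\qquad|t|\le\rho\le2,\qquad0\le r\le9/4.$$

Here one first bounds $A_i\le2\rho$ for $i\le k$, and then the $A_j$ of the clauses. In particular $W$ is compact, and $\rho$ vanishes only at the origin.

A Slater point is $u_j=1/8$, $v_j=1/4$, $t=1/2$, together with $w=0$ and $p=1$ in $G_3$. The Jacobian of the functions $2v_j-a_j$ with respect to $v$ is triangular and nonsingular. This gives joint LICQ for the first player, and for the second player it is evident.

*The function $V$.* Put

$$\xi_0:=\rho-t,\qquad\xi_j:=\min\{u_j,\ A_j-2v_j+u_j\},\qquad\xi_j':=v_j-u_j,$$

and let $R$ be the sum of these numbers. They lie in $[0,16]$. The last two are the gaps of $u_j$ and $v_j$, and $\xi_j+\xi_j'=\min\{v_j,A_j-v_j\}$.

In $G_3$, the best response in $(w,t)$ is the projection of $(w,t+K)$ onto the ball of radius $\rho$. With $M:=\|(w,t+K)\|$, it contributes

$$\rho M-\tfrac12\rho^2-Kt-\tfrac12(t^2+\|w\|^2)=h_K(\xi_0)-\chi\|w\|^2,\qquad\chi:=\frac12-\frac\rho{M+K+t}\in\Big[0,\frac12\Big].$$

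Thus $V=h_4(r)+U$ in both games, where

$$U=h_K(\xi_0)+\sum_j\big(h_K(\xi_j)+h_K(\xi_j')\big)-\chi\|w\|^2.\tag{6}$$

Since $\|w\|^2\le\rho^2-t^2\le2\rho R\le4R$, the bounds (2) hold. Also $V(0)\ge h_4(1)>3$, which completes (E1). Parts (a) and (b) of Assumption 2.1 follow as for $G_1$.

*Rounding.* Let $R<\eta\rho$. Then $\omega:=R+\|w\|\le R+\sqrt{2\rho R}<\rho/20$. Put $\sigma_j:=1$ if $2v_j>A_j$, and $\sigma_j:=0$ otherwise, so that $|v_j-\sigma_jA_j|\le R$. For $i\le k$ we obtain

$$|A_i-\rho|\le\omega,\qquad|v_i-\sigma_i\rho|\le2\omega.$$

Let $a_j^*$ be the value of $a_j$ at $t=1$ and $v_i=\sigma_i$, $i\le k$. For all $j$,

$$|A_j-\rho a_j^*|\le6\omega+\tfrac52R+\|w\|\le9\omega<0.45\rho.$$

For a clause, $a_j^*+\frac12$ is the number of its true literals. As $A_j\ge0$, this number is positive. So $(\sigma_1,\ldots,\sigma_k)$ satisfies $\Phi$.

Furthermore $a_j^*\ge\frac12$ gives $A_j>\rho/20>2R$, and hence $2v_j\neq A_j$ for all $j$. Therefore exactly one constraint on $u_j$ is active at its best response. As also $\rho>0$, we conclude that $x\notin D_2$ and that $V$ is analytic near $x$. With Lemma 3.1, this proves (E2).

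*The curves.* In the coordinates $z=(u,v,w,t,\rho)$ the set $W$ is convex, since the two constraints involving $p$ become $\|(w,t)\|\le\rho$ and $\rho^2+t\le2$. For Lemma 3.1(a) we use the segment from $z$ to $0$. For (b) we use the segment from $z$ to the feasible point

$$z^*:=(v^*,v^*,0,1,1),\qquad v_j^*:=\sigma_ja_j^*.$$

If $x=0$, we define $z^*$ by any satisfying assignment and $\sigma_j=0$ for $j>k$.

Initially, both segments multiply $w$ and all of $\xi_0,\xi_j,\xi'_j$ by $1-\lambda$. For the first this follows from homogeneity. For the second, the linear form attaining the minimum in $\xi_j$ vanishes at $z^*$ and remains the minimal one for small $\lambda$. If $x=0$, all these quantities stay zero.

We have $|\dot\rho|\le2$, $|\dot t|\le3$ and $\|\dot w\|\le2$, so $|\dot\chi|\le1$. Now (6) gives

$$\dot U\le-(K-16)R+2\|w\|^2\le-KR/2.$$

On the first segment, $\|\dot x\|_\infty=O(\rho)$ and $\dot r\le5\rho$.

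On the second segment, (4) and (5) hold in $G_3$, while $|1-\rho|=r$ and $\dot r=-r$ in $G_2$. The rounding estimates give $\|z-\rho z^*\|_\infty\le11\omega=O(\sqrt R)$. Hence

$$\|\dot x\|_\infty=O(\sqrt R+|1-\rho|)=O(\sqrt{r+R}).$$

Lemma 3.1 yields (E3). □

Each of the $O(n)$ terms of $V$ is $O(1)$-Lipschitz in $z$. In $G_2$, moreover, all strategy sets are products of half-lines. This proves the next result.

**Theorem 4.2** *Computing $x\in W$ with $V(x)\le3$ is NP-hard for linear two-player games that satisfy (E1) and Assumption 2.1 with $\kappa=O(n^2)$, and in which $D_1=\emptyset$ and $V$ is $\kappa$-Lipschitz on $W$.*

Joint LICQ concerns one player at a time. The following condition concerns all constraints together.

**Assumption 4.3 (Uniform LICQ in $W$)** *For each $x\in W$, the matrix with the rows $Dg_i(x)$, $i\in I(x):=\{i\mid g_i(x)\ge-1/\kappa\}$, has a right inverse of norm at most $\kappa$.*

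**Assumption 4.4 (Hölder exponent $\beta$)** *For all $x,z\in W$ we have $|V(x)-V(z)|\le\kappa\|x-z\|^\beta$.*

**Theorem 4.5** *Computing $x\in W$ with $V(x)\le3$ is NP-hard for two-player games with one nonlinear constraint and $D_1=\{0\}$ that satisfy (E1) and Assumptions 2.1, 4.3 and 4.4 with $\kappa=O(n^2)$ and $\beta=1/2$.*

**Proof.** We use $G_3$. A strategy set lacks a Slater point only if $p=0$, so $D_1=\{0\}$. Since $V$ is $O(n)$-Lipschitz in $z$, $|\sqrt p-\sqrt{p'}|\le|p-p'|^{1/2}$, and $W$ has diameter $O(\sqrt n)$, Assumption 4.4 holds.

For Assumption 4.3, write $g_0:=p+t-2$, and let $g$ collect the other constraint functions

$$-u_j,\qquad u_j-v_j,\qquad2v_j-u_j-a_j-w_j,\qquad t^2+\|w\|^2-p.$$

For any right-hand side $\gamma$, the system $Dg(x)d=\gamma$ has a solution $d(\gamma)$ with vanishing $t$-component. It is found by solving for the components $u,v,w,p$ in this order, and $\|d(\gamma)\|=O(\sqrt n)\|\gamma\|_\infty$. This settles the case $g_0(x)<-1/\kappa$.

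Otherwise let $\bar d:=(u,v,w,t,2p)$. For each component of $g$, the number $Dg_i(x)\bar d$ equals $g_i(x)$ or $2g_i(x)$. On the other hand, for $\kappa\ge2$,

$$Dg_0(x)\bar d=t+2p\ge2-1/\kappa\ge3/2.$$

Put $\bar\gamma_i:=Dg_i(x)\bar d$ for the components of $g$ in $I(x)$, and $\bar\gamma_i:=0$ for the others. Then $\|\bar\gamma\|_\infty\le2/\kappa$. So $\|d(\bar\gamma)\|\le\frac12$ once $\kappa$ exceeds a constant multiple of $\sqrt n$.

The vector $d':=\bar d-d(\bar\gamma)$ has norm $O(\sqrt n)$ and satisfies $Dg_0(x)d'\ge1$. It is orthogonal to the gradients of all other constraints in $I(x)$. Adding a multiple of $d'$ to $d(\gamma)$ therefore solves the system of all constraints in $I(x)$, for any right-hand side. This gives a right inverse of norm $O(n)$. □

## 5 A Matching Algorithm

We now show that the exponent $1/2$ in Theorem 4.5 cannot be increased. Under uniform LICQ, a neighborhood of $x$ in $W$ is nearly covered by a feasible simplex, and a concave function attains its minimum over a simplex at a vertex. Polling along the generators of nearly active cones is familiar from generating set search [9].

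Let Assumptions 2.1 and 4.3 hold, and put $L:=4n\kappa^2$. We write $e_l$ for the unit vectors and $\mathbf 1$ for their sum.

**Algorithm 5.1** *(One step from $x\in W$ with radius $0<\delta\le L^{-4}$)*

*(S.1) Complete the rows $Dg_i(x)$, $i\in I(x)$, by an orthonormal basis of their common kernel to an $n\times n$ matrix $B$.*

*(S.2) Put $c_i:=\min\{-g_i(x),\kappa\delta\}$ for the rows from $I(x)$, and $c_i:=\kappa\delta$ for the other rows. Put $\mu:=\kappa L^2\delta^2$.*

*(S.3) Evaluate $V$ at $z_0:=x+B^{-1}(c-\mu\mathbf 1)$ and at $z_l:=z_0-2n\kappa\delta B^{-1}e_l$, $l=1,\ldots,n$. Let $x^+$ be a point with the least value.*

**Lemma 5.2** *Let Assumptions 2.1, 4.3 and 4.4 hold with $\beta\in(0,1]$. Then $x^+\in W$, and*

$$V(x^+)\le V(z)+\tfrac14L^4\delta^{2\beta}\qquad\text{for all }z\in W\text{ with }\|z-x\|\le\delta.\tag{7}$$

*This remains true if the trial points and their values are computed with errors of at most $\delta^2$. For linear constraints, $\mu:=0$ and exact computation, (7) holds with $\beta=1$ without Assumption 4.4.*

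**Proof.** The rows of $B$ have norm at most $\kappa$, and $\|B^{-1}\|\le\kappa$. Consider the simplex

$$\Delta:=\{d\mid Bd\le c,\ \mathbf 1^\top(c-Bd)\le2n\kappa\delta\}$$

and the shift $\hat d:=-\mu B^{-1}\mathbf 1$. The trial points are the vertices of $x+\hat d+\Delta$. We have $\|d\|\le\frac34L\delta$ on $\Delta$, and $\|\hat d\|\le\frac14L^3\delta^2$.

Let $d\in\Delta$ and $\|f\|\le\delta^2$, and put $y:=x+\hat d+d+f$. Then $\|y-x\|\le L\delta$, so that

$$\begin{aligned}
g_i(y)&\le g_i(x)+c_i-\mu+\kappa\delta^2+\tfrac12\kappa L^2\delta^2\le0,&&i\in I(x),\\
g_i(y)&\le-1/\kappa+2\kappa L\delta\le0,&&i\notin I(x).
\end{aligned}$$

Thus the shifted simplex and the computed trial points lie in $W$.

Now let $z\in W$ with $\|z-x\|\le\delta$. Convexity of the $g_i$ gives $0\le c-B(z-x)\le2\kappa\delta\mathbf 1$, so $z-x\in\Delta$. Hence $z+\hat d$ is a convex combination of the $z_l$. By Assumptions 2.1(b) and 4.4,

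$$\min_lV(z_l)\le V(z+\hat d)+\kappa L^2\delta^2\le V(z)+\kappa\big(\tfrac14L^3+L^2\big)\delta^{2\beta}.$$

The permitted errors add at most $\kappa\delta^{2\beta}+2\delta^2$. Since $\kappa(\frac14L^3+L^2+3)\le\frac14L^4$, we obtain (7).

For linear constraints and $\mu=0$, the first feasibility estimate becomes $g_i(y)\le g_i(x)+c_i\le0$. As $\hat d=0$, Assumption 4.4 is not used. □

**Theorem 5.3** *Let Assumptions 2.1 and 4.3 hold, and iterate Algorithm 5.1 from any point of $W$.*

*(a) Let Assumption 4.4 hold with $\beta\in(\frac12,1]$. For $0<\varepsilon\le1$ use the radius $\delta:=(\sqrt\varepsilon/L^5)^{1/(2\beta-1)}$. Then an iterate with $V\le\varepsilon$ occurs within*

$$\lceil2\kappa L/(\delta\sqrt\varepsilon)\rceil=(2n\kappa/\varepsilon)^{O(1/(2\beta-1))}$$

*steps, even with the errors permitted in Lemma 5.2.*

*(b) Let Assumption 4.4 hold with $\beta=1$, or let the constraints be linear and $\mu:=0$. With exact computation and $\delta:=\sqrt{V(x)}/L^5$, every step from a point with $V(x)>0$ satisfies $V(x^+)\le(1-\frac1{2L^6})V(x)$.*

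**Proof.** In (a) assume $V(x)>\varepsilon$. In both cases we then have $\delta\le\min\{L^{-4},\sqrt{V(x)}\}$ and $\delta^{2\beta-1}\le\sqrt{V(x)}/L^5$, with $\beta=1$ in (b). Lemmas 2.2 and 5.2 and the bound $2\sqrt\kappa\le L$ give

$$V(x^+)\le V(x)-\frac{\delta\sqrt{V(x)}}L+\frac14L^4\delta^{2\beta}\le V(x)-\frac{\delta\sqrt{V(x)}}{2L}.$$

This is (b), and (a) follows from $0\le V\le\kappa$. □

The proof explains the threshold. A step gains an amount of order $\delta$. The feasible simplex misses the curved boundary of $W$ by a distance of order $\delta^2$, which costs an amount of order $\delta^{2\beta}$. The gain prevails for $\beta>1/2$. By Theorem 4.5, no polynomial time algorithm covers $\beta=1/2$ unless P = NP. By Theorem 4.2, Assumption 4.3 cannot be replaced by the constraint qualifications of [6].

Even when Theorem 5.3 applies, following a single gradient may fail.

**Example 5.4** Let two scalar players have $\theta_1=2x_1$, $g^1=(-2x_1,\ x_2-x_1,\ x_1-2)$ and $\theta_2=-x_2$, $g^2=(x_2-1,\ -x_2-1)$. Then $W$ is a polygon on which LICQ holds, $D_1=\emptyset$, and the slope of $V$ is bounded away from zero outside the equilibrium $(1,1)$.

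Apply the feasible direction method of [6, Section 5] with the parameters used there, in particular $\alpha=10^{-2}$, $H_0=I$ and $c_V^0=10$. Start near the origin with $x_2<0$, and write $\tau_1:=2x_1$ and $\tau_2:=x_1-x_2$ for the first two slacks. There

$$\nabla V=\lambda_1\nabla\tau_1+\lambda_2\nabla\tau_2\qquad\text{with }\lambda_1,\lambda_2\in(0.4,1).$$

In the quadratic subproblem, the constraints belonging to $V,\tau_1,\tau_2$ are active with positive multipliers. The full step therefore sets both slacks to

$$\frac{\lambda_1\tau_1+\lambda_2\tau_2}{10+\lambda_1+\lambda_2}\le\frac{\max\{\tau_1,\tau_2\}}6,$$

and again $x_2<0$. The full step is accepted because $V$ is concave, and the doubled step is infeasible. Concavity also causes the BFGS update to be rejected, so the parameters remain unchanged.

Hence the iterates converge to the origin from an open set of starting points, although $V'(0,(1,1))=-0.99$. ◊

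## 6 Final Remarks

For gap functions satisfying a PL inequality, differentiability at all minimizers does not make the minimization tractable. One nonstationary singular point can already make it NP-hard. Under Assumption 2.1 and uniform LICQ in $W$, tractability is decided by the behaviour of $V$ on all of $W$, with the threshold at the Hölder exponent $1/2$.

These are worst-case statements. We do not claim that the PL inequality in our games survives perturbations of the data. Our constructions also rely on non-shared constraints. Whether the PL inequality makes jointly convex games tractable, without the additional assumptions of Theorem 5.3, remains open.

## References

[1] A.A. Ahmadi, J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope,* Mathematical Programming, Vol. 195 (2022), 783–792.

[2] A. Dreves, C. Kanzow, O. Stein, *Nonsmooth optimization reformulations of player convex generalized Nash equilibrium problems,* Journal of Global Optimization, Vol. 53 (2012), 587–614.

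[3] A. Dreves, N. Sudermann-Merx, *Solving linear generalized Nash equilibrium problems numerically,* Optimization Methods and Software, Vol. 31 (2016), 1036–1063.

[4] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, *Curves of descent,* SIAM Journal on Control and Optimization, Vol. 53 (2015), 114–138.

[5] N. Harms, T. Hoheisel, C. Kanzow, *On a smooth dual gap function for a class of player convex generalized Nash equilibrium problems,* Preprint 322, University of Würzburg, 2014.

[6] N. Harms, C. Kanzow, O. Stein, *On differentiability properties of player convex generalized Nash equilibrium problems,* Preprint 307, University of Würzburg, 2012.

[7] N. Harms, C. Kanzow, O. Stein, *Smoothness properties of a regularized gap function for quasi-variational inequalities,* Preprint 313, University of Würzburg, 2013.

[8] H. Karimi, J. Nutini, M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition,* Proceedings of ECML PKDD, 2016, 795–811.

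[9] T.G. Kolda, R.M. Lewis, V. Torczon, *Stationarity results for generating set search for linearly constrained optimization,* SIAM Journal on Optimization, Vol. 17 (2006), 943–968.

[10] G. Kornowski, S. Padmanabhan, O. Shamir, *On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization,* arXiv:2409.10323, 2024.

[11] K.G. Murty, S.N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming,* Mathematical Programming, Vol. 39 (1987), 117–129.

[12] H. Nikaido, K. Isoda, *Note on noncooperative convex games,* Pacific Journal of Mathematics, Vol. 5 (1955), 807–815.

[13] O. Stein, N. Sudermann-Merx, *The cone condition and nonsmoothness in linear generalized Nash games,* Journal of Optimization Theory and Applications, Vol. 170 (2016), 687–709.

[14] L. Tian, A.M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions,* arXiv:2501.03224, 2025.
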